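# A dominated-convergence proof for Gaussian mixture concentration on global modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational annealing locates the modes of a function by fitting Gaussian mixtures to its Gibbs measure at low temperature. Le Minh, Arbel, Forbes and Nguyen (2026) showed that the optimal mixture approaches the Gibbs measure in Kullback–Leibler divergence and concentrates on the global modes, with weights set by the local curvature. We give a short, self-contained proof of this theorem. A single global inequality dominates the importance weight of the Laplace mixture, and dominated convergence and Pinsker's inequality then yield every conclusion. The proof needs no expansion of the partition function, no splitting into mode and tail regions, and no Gaussian tail estimate. It uses only a second-order expansion at each mode, in place of three derivatives, and also covers approximate maximizers.

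**Keywords.** Mode estimation; Variational methods; Gibbs measures; Gaussian mixtures; Annealing.

## 1 Introduction

Locating all the global maxima of a function is a basic problem in statistics and optimization. One approach replaces the function by a probability measure that concentrates on them. For a continuous function $f$ on a compact set $\mathcal S\subset\mathbb R^d$ with non-empty interior, and a temperature $\omega>0$, the Gibbs density and the entropy-regularized objective are

$$
g_\omega=\frac{e^{f/\omega}}{Z_\omega},\quad Z_\omega=\int_{\mathcal S}e^{f/\omega},
\qquad
\mathcal L_\omega(q)=\int_{\mathcal S}fq-\omega\int_{\mathcal S}q\log q .
$$

The GERVE method of Le Minh et al. (2026) maximizes a sample version of $\mathcal L_\omega$ over Gaussian mixtures. Its justification as a mode estimator is their Theorem 2.1, which describes the maximizers of $\mathcal L_\omega$ as $\omega\to0$. That theorem is the subject of this note.

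Earlier work on this limit falls into three groups. The first identifies the weak limit of $g_\omega$ by Laplace's method (Hwang, 1980; Le Minh et al., 2025). It explains the limiting weights, but weak convergence gives no control of the Kullback–Leibler (KL) divergence. The second compares $g_\omega$ with its Laplace approximation in Hellinger distance, for one mode (Schillings et al., 2020) or several (Egéa et al., 2026). It provides rates, but uses third derivatives and bounds a quantity weaker than the divergence being minimized here. The third studies the KL minimizers themselves. Lu et al. (2017) use $\Gamma$-convergence for $\mathcal C^4$ potentials and a constrained class of mixtures. Le Minh et al. (2026) compare the optimum with the truncated Laplace mixture. They expand $Z_\omega$ and the local moments of $g_\omega$, estimate a log-density ratio on three regions for each mode, take successive limits in the temperature and in a cutoff radius, and then correct for truncation.

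We keep their competitor and replace all of these estimates by one observation. Write the competitor as a random mode plus a rescaled standard normal vector $\xi$. Its unnormalized importance weight against $g_\omega$ then tends to $1$ pointwise, and throughout $\mathcal S$ it lies between two explicit functions of $\|\xi\|$ that do not depend on $\omega$. Since the KL divergence is the logarithm of the mean weight minus the mean log-weight, it vanishes by dominated convergence.

This note makes two contributions:

1. *A shorter proof.* The whole theorem follows from one elementary lemma, with dominated convergence and Pinsker's inequality as the only outside tools.
2. *Weaker hypotheses.* The same argument applies to a continuous $f$ with a second-order expansion at each mode, and to mixtures that are optimal only up to $o(\omega)$.

Several ingredients are borrowed. The comparison with the Laplace mixture, and the use of Pinsker's inequality to transfer moments, are taken from Le Minh et al. (2026). Rescaling under a quadratic bound is a classical way to prove Laplace's formula. The same importance weight appears in the sampling analysis of Egéa et al. (2026), whose non-asymptotic bounds assume a Gaussian upper envelope for the target. Nguyen et al. (2026) combine a rescaled competitor with a quadratic lower envelope to obtain a *bounded* divergence for targets with a single limit point. What we add is a two-sided envelope that holds for all modes at once, and the resulting direct proof that the divergence tends to zero.

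**Outline.** Section 2 states the result (Thm. 2.2) and relates it to the original formulation. Section 3 discusses its scope. The complete proof is in Supplementary Material S1.

**Notation.** For a nonnegative function $q$ and a measurable set $\mathcal B$, let $q(\mathcal B):=\int_{\mathcal B}q$ and $q^{\mathcal B}:=q\mathbf 1_{\mathcal B}/q(\mathcal B)$. For probability densities, $\mathrm{KL}(q\|p):=\int q\log(q/p)$. We write $[I]:=\{1,\dots,I\}$, and $\|\cdot\|$ is the Euclidean norm. All limits are taken as $\omega\to0$.

## 2 Population variational optimum under annealing

Fix an integer $K$ and a bound $\sigma_{\max}^2>0$. Let $\mathcal Q$ consist of the densities $q^{\mathcal S}$, where $q$ is a mixture of $K$ Gaussians with positive weights and with covariance eigenvalues in $(0,\sigma_{\max}^2]$. Truncating each component before mixing gives the same family, since this only changes the weights. Substituting $f=\omega\log g_\omega+\omega\log Z_\omega$ in the objective gives the usual identity

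$$
\mathcal L_\omega(q)=\omega\log Z_\omega-\omega\,\mathrm{KL}(q\|g_\omega),\qquad q\in\mathcal Q. \tag{1}
$$

**Assumption 2.1** (Nondegenerate modes). *The function $f$ is continuous on the compact set $\mathcal S$. It attains its maximum exactly at the distinct points $x_1^\star,\dots,x_I^\star\in\mathrm{int}(\mathcal S)$. For each $i\in[I]$, there is a symmetric matrix $H_i\succ0$ such that, as $x\to x_i^\star$,*

$$
f(x)=f(x_i^\star)-\tfrac12(x-x_i^\star)^TH_i(x-x_i^\star)+o(\|x-x_i^\star\|^2). \tag{2}
$$

**Theorem 2.2** (Concentration of optimal mixtures). *Suppose that Assumption 2.1 holds and that $K\ge I$. Let $q_\omega\in\mathcal Q$ satisfy*

$$
\mathcal L_\omega(q_\omega)\ge\sup_{q\in\mathcal Q}\mathcal L_\omega(q)-o(\omega). \tag{3}
$$

*Let $U_1,\dots,U_I\subset\mathcal S$ be disjoint measurable neighborhoods of $x_1^\star,\dots,x_I^\star$, and set*

$$
U_0:=\mathcal S\setminus\bigcup_{i=1}^IU_i,\qquad
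c_i:=\frac{(\det H_i)^{-1/2}}{\sum_{j=1}^I(\det H_j)^{-1/2}} .
$$

*Then the following limits hold.*

*(i) $\mathrm{KL}(q_\omega\|g_\omega)\to0$, $\;q_\omega(U_0)\to0$, and $q_\omega(U_i)\to c_i$ for every $i\in[I]$.*

*(ii) For every $i\in[I]$,*

$$
\mathrm{KL}\big(q_\omega^{U_i}\,\|\,g_\omega^{U_i}\big)\to0,\qquad
\mathbb E_{q_\omega^{U_i}}[X]\to x_i^\star,\qquad
\mathrm{Cov}_{q_\omega^{U_i}}(X)\to0 .
$$

This contains Theorem 2.1 of Le Minh et al. (2026), which has the same family and the same conclusions. There, $f$ is $\mathcal C^3$ and $H_i=-\nabla^2f(x_i^\star)\succ0$, so (2) follows from Taylor's formula at an interior maximum. Their $q_\omega$ is an exact maximizer, so (3) holds. Mixtures satisfying (3) exist whether or not the supremum is attained, because (1) bounds $\mathcal L_\omega$ from above.

## 3 Conclusion

The concentration of optimal Gaussian mixtures reduces to the fact that $\max f-f$ is comparable, on all of $\mathcal S$, to the smallest of its quadratic approximations at the modes. Once this is known, the number of modes enters only through a constant in an envelope, and truncation enters only through an indicator that tends to $1$.

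The scope has three limits. First, like the original theorem, the result gives no rate. Second, it describes the mixture density, and not its individual components. Third, compactness is used both for the envelope and for the convergence of moments, so unbounded domains would need growth conditions. The fixed-temperature statistical results of Le Minh et al. (2026) do not depend on this theorem and are not revisited here.

## Supplementary material

## S1 Proof of Theorem 2.2

Step 1 bounds the importance weight of the competitor, Step 2 shows that its divergence vanishes, and Step 3 passes to $q_\omega$. We use Pinsker's inequality in the form $\int|p-p'|\le\sqrt{2\,\mathrm{KL}(p\|p')}$, for probability densities $p$ and $p'$ (Tsybakov, 2009, Lem. 2.5).

### Setup

Adding a constant to $f$ affects neither $g_\omega$ nor (3), so we take $\max f=0$. Define

$$
a_i(x):=\tfrac12(x-x_i^\star)^TH_i(x-x_i^\star),\qquad
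a:=\min_{i\in[I]}a_i,\qquad
h_\omega:=\sum_{i=1}^Ie^{-a_i/\omega}.
$$

Since $\int_{\mathbb R^d}e^{-a_i/\omega}=(2\pi\omega)^{d/2}(\det H_i)^{-1/2}$, the function $h_\omega$ is proportional to the density of $\sum_ic_i\,\mathcal N(x_i^\star,\omega H_i^{-1})$. This mixture is the law of

$$
X_\omega:=x_J^\star+\sqrt\omega\,H_J^{-1/2}\xi ,
$$

where $P(J=i)=c_i$ and $\xi$ is an independent standard normal vector in $\mathbb R^d$. With $T:=\|\xi\|^2/2$, we have $a_J(X_\omega)=\omega T$. For each value of $(J,\xi)$, the point $X_\omega$ tends to $x_J^\star\in\mathrm{int}(\mathcal S)$, so the event $A_\omega:=\{X_\omega\in\mathcal S\}$ holds for all small $\omega$.

The competitor is $r_\omega:=h_\omega^{\mathcal S}$, the density of $X_\omega$ given $A_\omega$. It belongs to $\mathcal Q$ for small $\omega$: its covariances tend to zero, and if $K>I$ the weight of one component can be shared among $K-I+1$ copies. Its unnormalized importance weight on $\mathcal S$ is $w_\omega:=e^{f/\omega}/h_\omega$.

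### Step 1: Envelope and pointwise limit of the weight

**Lemma S1.1** (Dominated weight). *There is $\kappa\in(0,1)$ such that, for every $\omega>0$,*

$$
I^{-1}e^{-T/\kappa}\le w_\omega(X_\omega)\le e^{(1-\kappa)T}\qquad\text{on }A_\omega. \tag{S1}
$$

*Moreover, $w_\omega(X_\omega)\to1$ for each value of $(J,\xi)$.*

*Proof of Lemma S1.1.* Away from the modes, the ratio $-f/a$ is continuous and positive. Near $x_i^\star$ we have $a=a_i$, so by (2) the ratio tends to $1$ at $x_i^\star$. It therefore extends to a continuous positive function on the compact set $\mathcal S$. Hence, for some $\kappa\in(0,1)$,

$$
\kappa a\le-f\le a/\kappa\qquad\text{on }\mathcal S .
$$

Together with $e^{-a/\omega}\le h_\omega\le I$, this gives

$$
I^{-1}e^{-a/(\kappa\omega)}\le w_\omega\le e^{(1-\kappa)a/\omega}\qquad\text{on }\mathcal S .
$$

Now (S1) follows from $a(X_\omega)\le a_J(X_\omega)=\omega T$.

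For the limit, fix $(J,\xi)$. By (2), $e^{f(X_\omega)/\omega}\to e^{-T}$. In the sum $h_\omega(X_\omega)$, the term of index $J$ equals $e^{-T}$. Every other term tends to $0$, because $a_j(X_\omega)\to a_j(x_J^\star)>0$ for $j\ne J$. Thus $w_\omega(X_\omega)\to1$. ∎

### Step 2: Vanishing divergence of the competitor

**Proposition S1.2.** *We have $\mathrm{KL}(r_\omega\|g_\omega)\to0$.*

*Proof of Proposition S1.2.* The density $g_\omega$ is proportional to $w_\omega r_\omega$, so $g_\omega=w_\omega r_\omega/\int_{\mathcal S}w_\omega r_\omega$. Therefore

$$
\mathrm{KL}(r_\omega\|g_\omega)
=\log\mathbb E\big[w_\omega(X_\omega)\mid A_\omega\big]-\mathbb E\big[\log w_\omega(X_\omega)\mid A_\omega\big].
$$

By (S1), on $A_\omega$ the weight is at most $e^{(1-\kappa)T}$, and its logarithm is at most $\log I+T/\kappa$ in absolute value. Both bounds are integrable, since $\mathbb E[e^{(1-\kappa)T}]=\kappa^{-d/2}$ and $\mathbb E[T]=d/2$. As $\mathbf 1_{A_\omega}\to1$ and $w_\omega(X_\omega)\to1$ pointwise, dominated convergence shows that the two conditional expectations tend to $1$ and $0$, respectively. ∎

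### Step 3: Conclusion, proof of Theorem 2.2

*Global divergence.* Since $r_\omega\in\mathcal Q$ for small $\omega$, equations (1) and (3) and Proposition S1.2 give

$$
\mathrm{KL}(q_\omega\|g_\omega)\le\mathrm{KL}(r_\omega\|g_\omega)+o(1)\to0 .
$$

*Masses and moments.* By Pinsker's inequality, both $q_\omega$ and $r_\omega$ approach $g_\omega$ in $L^1$, so $\int|q_\omega-r_\omega|\to0$. Let $\phi$ be bounded and measurable on $\mathcal S$, and continuous at the modes. Since $X_\omega\to x_J^\star$, dominated convergence gives

$$
\int_{\mathcal S}\phi\,q_\omega=\mathbb E\big[\phi(X_\omega)\mid A_\omega\big]+o(1)\to\sum_{j=1}^Ic_j\,\phi(x_j^\star). \tag{S2}
$$

The neighborhoods are disjoint, so $\mathbf 1_{U_i}$ is constant near every mode. Taking $\phi=\mathbf 1_{U_i}$ in (S2) yields $q_\omega(U_i)\to c_i$, and hence $q_\omega(U_0)\to0$. This proves (i). Taking $\phi(x)=\mathbf 1_{U_i}(x)\|x-x_i^\star\|^2$ and dividing by $q_\omega(U_i)\to c_i>0$ yields

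$$
\big\|\mathbb E_{q_\omega^{U_i}}[X]-x_i^\star\big\|^2+\operatorname{tr}\mathrm{Cov}_{q_\omega^{U_i}}(X)
=\mathbb E_{q_\omega^{U_i}}\big[\|X-x_i^\star\|^2\big]\to0 .
$$

The covariance is positive semidefinite, so both moment limits in (ii) follow.

*Conditional divergence.* For $s,t>0$, let $D(s,t):=s\log(s/t)-s+t$, which is nonnegative. With $\alpha:=q_\omega(U_i)$ and $\gamma:=g_\omega(U_i)$,

$$
\alpha\,\mathrm{KL}\big(q_\omega^{U_i}\|g_\omega^{U_i}\big)+D(\alpha,\gamma)
=\int_{U_i}D(q_\omega,g_\omega)
\le\int_{\mathcal S}D(q_\omega,g_\omega)
=\mathrm{KL}(q_\omega\|g_\omega).
$$

The right-hand side tends to $0$ and $\alpha\to c_i>0$, so $\mathrm{KL}(q_\omega^{U_i}\|g_\omega^{U_i})\to0$. This completes the proof of (ii). ∎
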